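# Invariant Learning Is Agnostic Learning: Solving Multicalibration Beyond Covariate Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Multicalibration with label-dependent grouping functions is equivalent to invariance, a standard objective for prediction under concept shift. Its existing algorithm is known to converge only on Gaussian data. We determine when the problem can be solved. Given a regression oracle for the grouping functions, one can efficiently match the best invariant predictor in a class if and only if the superlevel sets of that class are efficiently agnostically learnable. Necessity holds with two environments, an exactly invariant solution, and no accuracy requirement. Sufficiency extends to classification losses and unseen environments. We also propose MC-Reassign, which alternates two regression steps. For every distribution and grouping function class, it converges monotonically to the smallest multicalibration gap available at a given risk, at a dimension-free rate of Õ(1/T). It therefore either finds a multicalibrated predictor of nearly optimal accuracy or certifies that none exists.

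## 1 Introduction

We study how to compute predictors that remain reliable under concept shift. A predictor $f$ is multicalibrated [2] for a class $\mathcal H$ of grouping functions if, for all $h\in\mathcal H$,
$$\mathbb E[h(X)(Y-f(X))\mid f(X)]=0 .$$
Such a predictor always exists, repeated regression on $\mathcal H$ finds one [4], and its calibration survives covariate shifts whose density ratios lie in $\mathcal H$ [3].

Wu, Liu, Cui and Wu [1] reach concept shift by letting the grouping functions read the label:
$$\mathbb E[h(X,Y)(Y-f(X))\mid f(X)]=0 .$$
When $\mathcal H$ consists of the density ratios of several environments, they show that this condition is the constraint of Invariant Risk Minimization (IRM) [5].

The algorithmic theory does not carry over. The Bayes predictor is usually infeasible, so risk no longer measures progress, and a solution need not exist. The algorithm of [1], MC-Pseudolabel, is proved to converge for label-dependent groups only with Gaussian data and a particular linear class. IRM itself is a nonconvex bi-level program. Its usual penalty can miss invariance [7], and deciding whether a nontrivial invariant linear model exists is NP-hard [9]. The basic question is whether supervised learning is enough to find the best invariant predictor.

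**Our contributions.** We answer this question without parametric assumptions on the data.

1. We prove that invariant learning and agnostic learning are polynomial-time equivalent, class by class and marginal by marginal (Theorem 3.1). Each of the two grouping designs implemented in [1] is already as hard as the general problem. The positive direction covers any bounded loss on a finite output set and gives guarantees in unseen environments (Corollary 3.3). This provides the extension to classification left open in [1].

2. We give conditions on the grouping functions under which every nearly optimal solution is close to the causal predictor $\mathbb E[Y\mid\Phi]$, for an arbitrary nonlinear representation $\Phi$ (Theorem 4.1).

3. We show that MC-Pseudolabel fails on the two-bit model of Colored MNIST, and we give a replacement that converges on every instance (Theorem 5.2). It needs $\tilde O(1/\varepsilon)$ rounds of regression to compete with all multicalibrated predictors. The proof shows that the stopping criterion of [1] is convex in the assignment of samples to level sets, and smooth relative to KL divergence.

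Related work is discussed in Appendix A, and all proofs are in Appendix B.

## 2 Multicalibration as a Convex Program

### 2.1 Predictors and Joint Grouping Functions

**Settings.** An observation $Z=(X,Y,E)$ is drawn from a source distribution $P_S$. Here $Y\in[0,1]$, and $E$ is an optional environment label seen only in training. A *predictor* $V\in[0,1]$ is computed from $X$ and an independent random seed. It is *deterministic* if $V=f(X)$. Its risk is $R(V)=\mathbb E(Y-V)^2$, and $R_P$ denotes risk under another distribution $P$.

Throughout, $\mathcal H$ is a linear space of bounded measurable functions of $Z$ that contains the constants. Following [1], let
$$K_2(V,h)=\mathbb E\Big[\big(\mathbb E[h(Z)(Y-V)\mid V]\big)^2\Big].$$
We call $V$ *$\alpha$-multicalibrated* if $K_2(V,h)\le\alpha$ for all $h\in\mathcal H$ with $|h|\le1$, and *multicalibrated* if $\alpha=0$.

For finitely many environments, let $\mathcal H_{\rm env}$ be the span of the indicators $1\{E=e\}$. Replacing an indicator by $P_S(e\mid x,y)$ leaves $K_2$ unchanged. Thus $\mathcal H_{\rm env}$ has the same multicalibrated predictors as the density ratios $p_e/p_S$.

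### 2.2 The Multicalibration Gap

**Definition 2.1 (Multicalibration Gap).** Let $\mathcal H^\flat=\{h\in\mathcal H:-1\le h\le2\}$. For a measurable assignment $\mathbf h:v\mapsto h_v\in\mathcal H^\flat$ that uses finitely many functions, define
$$L(V,\mathbf h)=\mathbb E\big[(Y-V)^2-(Y-h_V(Z))^2\big],\qquad \Gamma(V)=\sup_{\mathbf h}L(V,\mathbf h).$$

The gap $\Gamma$ is the error removed by regressing $Y$ on $\mathcal H^\flat$ inside each level set. Apart from the bound on $h$, it is the stopping criterion of [1].

**Proposition 2.2 (Properties of the Gap).**

1. If $V$ has finite range and $a_v\in\mathcal H$ satisfy $|a_v|\le1$, then $\mathbb E[(\mathbb E[a_V(Z)(Y-V)\mid V])^2]\le\Gamma(V)$. In particular, $V$ is $\Gamma(V)$-multicalibrated.
2. If $V$ is multicalibrated, then $\Gamma(V)=0$.
3. Rounding $V$ to the grid $\mathcal V=\{0,1/m,\dots,1\}$ increases each of $R$ and $\Gamma$ by at most $1/m$.
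4. For $\mathcal H_{\rm env}$ and $V$ of finite range, $\Gamma(V)=\sum_eP_S(e)\big[R_{P_e}(V)-\min_gR_{P_e}(g\circ V)\big]$.

Part 4 identifies the gap with the violation of the IRM constraint. More generally, suppose the density ratio of a target $P$ lies in $\mathcal H$ and is at most $B$. Then part 1 and Theorem 3.1 of [1] give $R_P(V)\le\inf_gR_P(g\circ V)+2B\sqrt{\Gamma(V)}$.

We identify a grid-valued predictor with its probabilities $\pi_v(x)=\Pr(V=v\mid X=x)$. Both $R(\pi)$ and $L(\pi,\mathbf h)$ are linear in $\pi$. Hence minimizing $\Gamma(\pi)$ subject to $R(\pi)\le r$ is a convex program.

## 3 Multicalibration and Agnostic Learning under Concept Shift

Inputs have description length $d$. An algorithm is *efficient* if it uses i.i.d. samples, outputs a circuit, and runs in time polynomial in $d$ and in the inverses of its accuracy and failure probability. Arithmetic is carried out to polynomially many bits.

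Fix any family $\mathcal M$ of marginals for $X$. Let $\mathcal C$ be a class of $\pm1$-valued functions that contains the constants and is closed under negation. An *agnostic learner* for $\mathcal C$ receives samples of any pair $(X,U)$ with $U\in\{\pm1\}$ and marginal in $\mathcal M$. It returns a classifier $b$, not necessarily in $\mathcal C$, such that
$$\mathbb E[b(X)U]\ge\sup_{c\in\mathcal C}\mathbb E[c(X)U]-\tau .$$

Let $\mathcal F_{\mathcal C}$ contain the functions $f:\mathcal X\to[0,1]$ for which the $\pm1$ indicator of every set $\{f\ge u\}$ lies in $\mathcal C$. For halfspaces, this includes every monotone function of a linear score. A *regression oracle* for $\mathcal H$ receives samples from a level set of a predictor. It returns $h\in\mathcal H^\flat$ whose squared error there is within $\tau$ of the best in $\mathcal H^\flat$. For $\mathcal H_{\rm env}$, it only has to average labels in each environment.

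**Theorem 3.1 (Equivalence of Invariant and Agnostic Learning).** For distributions with marginal in $\mathcal M$, the following are equivalent.

1. *(Agnostic learning.)* $\mathcal C$ has an efficient agnostic learner.
2. *(Optimal multicalibration.)* For every $\mathcal H$ with an efficient regression oracle, the following task is efficiently solvable. Given $r,\gamma\in[0,1]$ such that some $f\in\mathcal F_{\mathcal C}$ has $R(f)\le r$ and $\Gamma(f)\le\gamma$, find a predictor of finite range with $R(V)\le r+\varepsilon$ and $\Gamma(V)\le\gamma+\varepsilon$.
3. *(Two environments.)* For binary labels and two environments with $Y\perp E\mid c(X)$ for some $c\in\mathcal C$, one can efficiently find an $\alpha$-multicalibrated predictor for $\mathcal H_{\rm env}$.
4. *(One known grouping function.)* For labels in $\{0,\frac14,\frac34,1\}$ and $\mathcal H=\operatorname{span}\{1,(y-\frac12)^2\}$, one can efficiently find an $\alpha$-multicalibrated predictor whenever $\mathcal F_{\mathcal C}$ contains a multicalibrated one.

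In statement 2, the output can be made deterministic if every atom of $X$ is smaller than a suitable inverse polynomial.

**Remark 3.2.** (1) The values $r,\gamma$ need not be known. The algorithm checks its own output, so one can search over them.

(2) Suppose conditional expectations given $X$ can be learned accurately. Then the same algorithm competes with *all* predictors, and no class $\mathcal C$ is needed. With finitely many labels and environments, it suffices to learn $P_S(y,e\mid x)$ in total variation.

(3) The class in statement 4 is the hard-sample design of [1] with a constant reference model.

Statements 3 and 4 promise an exact solution and ask nothing about accuracy. With two known covariate-based grouping functions, the corresponding task is always easy [2]. One label-dependent function makes it as hard as learning $\mathcal C$ under arbitrary label noise.

For example, assuming subexponential hardness of Learning With Errors, halfspaces have no efficient distribution-free agnostic learner, even an improper one [24]. Under that assumption, no efficient algorithm can always find an approximately invariant predictor of any form, even when a single halfspace is an exactly invariant representation.

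The positive direction also solves the IRM program for other losses and for infinitely many environments.

**Corollary 3.3 (General Losses and Unseen Environments).** Let $\ell:A\times\mathcal Y\to[0,1]$ be an efficiently computable loss on a finite output set $A$, with risk $R_e$ in environment $e$. The learner may draw environments from an unknown distribution $\Pi$ and a batch of samples from each. Suppose some $f^*:\mathcal X\to A$ has level sets in $\mathcal C$ and satisfies
$$R_e(f^*)=\min_{g:A\to A}R_e(g\circ f^*)\le r\qquad\text{for all }e,$$
where $r\in[0,1]$. If $\mathcal C$ has an efficient agnostic learner under the pooled marginal, then one can find a predictor $V$ with
$$\Pr_{e\sim\Pi}\Big[R_e(V)\le r+\varepsilon\ \text{ and }\ R_e(V)\le\min_gR_e(g\circ V)+\varepsilon\Big]\ge1-\varepsilon .$$
The algorithm is efficient, and its time is also polynomial in $|A|$.

Every predictor that is invariant in the sense of IRM satisfies the equality above, whichever representation elicits it. For the zero-one loss, the running time is polynomial in the number of classes.

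## 4 Grouping Function Classes That Recover the Causal Predictor

### 4.1 Stability of Nearly Optimal Solutions

We next ask what the optimum looks like. Fix a representation $\Phi=\Phi(X)$ and put $f_\Phi=\mathbb E[Y\mid\Phi]$. As in [1], let $\mathcal H_{2,\Phi}$ contain the bounded functions $h(x,y)$ with $\mathbb E[h\mid\Phi,Y]$ constant. Define the conditional maximal correlation
$$\rho=\sup\big\{\|\mathbb E[u(X)\mid\Phi,Y]\|_2:\ \mathbb E[u(X)\mid\Phi]=0,\ \|u(X)\|_2\le1\big\}.$$

**Theorem 4.1 (Recovery).** Let $V$ have finite range, with $\Gamma(V)\le\varepsilon$ and $R(V)\le R(f_\Phi)+\varepsilon$.

1. If $\mathcal H\supseteq\mathcal H_{2,\Phi}$ and $\rho<1$, then
$$\mathbb E(V-f_\Phi)^2\le\varepsilon+\rho\sqrt{\varepsilon/(1-\rho^2)}.$$
2. Let $Q$ have density $w\le B$ with respect to $P_S$. Suppose $Q$ preserves the law of $(\Phi,Y)$ and $\mathbb E_Q[Y\mid X]=f_\Phi$. If $\mathcal H$ contains $w-1$ and $y(w-1)$, then
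$$\mathbb E_Q(V-f_\Phi)^2\le\varepsilon+B\sqrt\varepsilon .$$

**Remark 4.2.** By Jensen's inequality, both bounds also hold for the deterministic predictor $\mathbb E[V\mid X]$. For Gaussian data, $\rho^2$ is the constant $M(\Sigma)$ in Theorem 5.2 of [1]. Part 1 and Corollary 5.3 together give a nonparametric counterpart of that theorem for bounded labels.

### 4.2 A Design from Environments

Part 2 can be used without knowing $\Phi$. Let $Y$ be binary and let $X$ be any injective measurable image of $(\Phi,\Psi)$. Suppose environments $e=0,\dots,k$ have positive densities $p_e(\phi)\,q(y\mid\phi)\,p_e(\psi\mid y)$. Take $P_S=P_0$, and define
$$S(x)=\big(\operatorname{logit}P_e(Y=1\mid x)-\operatorname{logit}P_0(Y=1\mid x)\big)_{e=1}^k .$$
Let $\mathcal H$ contain the bounded functions $h(S,Y)$ with $\mathbb E[h\mid Y]$ constant.

**Proposition 4.3 (Recovery from Environments).** The predictor $f_\Phi$ is multicalibrated for this class. Suppose also that $P_0(Y=1\mid\Psi)$ is a function of $S$. Then, as $\varepsilon\to0$, predictors satisfying the hypotheses of Theorem 4.1 converge to $f_\Phi$ in mean square under every target whose covariate law is absolutely continuous with respect to that of $P_0$.

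The extra condition holds whenever $S$ determines $\Psi$. This includes the nonlinear Gaussian model of [8] when the vectors $\mu_e/\sigma_e^2$ affinely span the spurious space.

## 5 MC-Reassign: A Globally Convergent Algorithm

MC-Pseudolabel rounds its model, regresses $Y$ on $\mathcal H$ in each level set, and refits the model to the fitted values. This can stall on the two-bit model of Colored MNIST [5, 7].

**Proposition 5.1 (Failure of MC-Pseudolabel).** Let $Y$ be a fair bit, and let $X_1,X_2$ be independent noisy copies of it. In two equally likely environments, $X_1=Y$ with probability $3/4$, while $X_2=Y$ with probabilities $0.9$ and $0.8$. Let $\mathcal H$ be spanned by the two density ratios. Then $\mathbb E[Y\mid X_1]$ is multicalibrated and $\mathbb E[Y\mid X]$ is not. Yet MC-Pseudolabel, started at $\mathbb E[Y\mid X]$ with $m\ge4$ and exact regressions, never moves.

Our algorithm keeps the two regression steps and changes the pseudolabel. For each sample and each level $v$, it records how much that sample would add to the gap at level $v$. It then moves probability toward the cheaper levels.

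> **Algorithm 1: MC-Reassign**
>
> **Input:** class $\mathcal H$, grid $\mathcal V$, risk budget $r$.
>
> Set $f_0(x)=\mathbb E[Y\mid X=x]$ and $\pi^0_v\equiv1/(m+1)$. For $t=0,1,\dots$ and all $v\in\mathcal V$:
>
> 1. *Regress on the level set:* $h_v^t\in\arg\min_{h\in\mathcal H^\flat}\mathbb E[\pi_v^t(X)(Y-h(Z))^2]$.
> 2. *Form pseudolabels:* $G_v^t=(Y-v)^2-(Y-h_v^t(Z))^2$.
> 3. *Regress on the covariates:* $g_v^t(x)=\mathbb E[G_v^t\mid X=x]$.
> 4. *Reassign:* $\pi_v^{t+1}(x)\propto\pi_v^t(x)\exp\big(-\tfrac18g_v^t(x)-\lambda_t(v-f_0(x))^2\big)$, where $\lambda_t\ge0$ is the least value that gives $R(\pi^{t+1})\le r$.

**Theorem 5.2 (Global Convergence).** Take any $P_S$ and $\mathcal H$, and any $r$ larger than the least risk of a grid-valued predictor. Suppose the regressions are solved exactly. For $T\ge1$, let $\bar{\mathbf h}=\frac1T\sum_{t<T}\mathbf h^t$.

1. $R(\pi^T)\le r$ and $\Gamma(\pi^{T+1})\le\Gamma(\pi^T)$.
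2. Every grid-valued predictor $\pi$ with $R(\pi)\le r$ satisfies
$$\Gamma(\pi^T)-\frac{8\ln(m+1)}{T}\ \le\ L(\pi,\bar{\mathbf h})\ \le\ \Gamma(\pi).$$

The rate does not depend on the dimension, the number of environments, or the size of $\mathcal H$. The theorem also settles existence. If the left side exceeds $1/m$, the single assignment $\bar{\mathbf h}$ proves that no multicalibrated predictor has risk at most $r-1/m$.

**Corollary 5.3 (The Most Accurate Multicalibrated Predictor).** Suppose multicalibrated predictors exist, and let $R^*$ be the infimum of their risks. For $\varepsilon\le1/2$, Algorithm 1 with bisection on $r$ finds $V$ with $\Gamma(V)\le\varepsilon$ and $R(V)\le R^*+\varepsilon$ in $O(\varepsilon^{-1}\log^2(1/\varepsilon))$ rounds.

**Remark 5.4.** (1) Errors in step 3 do not accumulate. Suppose that step returns bounded $\hat g^t$ with $\mathbb E\max_v|\hat g_v^t-g_v^t|\le\delta$. Then part 2 holds for the best iterate, with an extra error of $2\delta$.

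(2) If $\mathcal H$ has finite dimension, then $R$ and $\Gamma$ depend on finitely many integrals of $\pi$. For atomless $X$, a deterministic rule can match any finite list of such integrals [23], so randomization can be removed at no loss.

## 6 Conclusion

Multicalibration beyond covariate shift is a convex problem, and alternating regression solves it globally. Its computational cost is that of auditing the grouping functions and agnostically learning the superlevel sets of the competing predictors. The second cost is absent from classical multicalibration, and it cannot be avoided once the groups depend on the label.

## A Related Work

**Multicalibration.** Hébert-Johnson et al. [2] relate covariate-based multicalibration to weak agnostic learning of the *groups*. Its sample complexity is now understood [11], including for oracle-efficient learners [12]. In that setting the Bayes predictor is feasible. Theorem 3.1 concerns a different class, the competing predictors, and its hardness persists when the groups are trivial to audit. The closest positive result is by Hu et al. [13], who post-process a multicalibrated predictor to solve constrained problems with binary labels and covariate-defined groups.

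**Invariant Learning.** Wald et al. [6] connect invariance to calibration in each environment, and Wu et al. [1] extend this connection to joint grouping functions. Recent exact methods for linear models use integer programming [10]. The NP-hardness of Gu et al. [9] concerns invariant linear models. Our converse allows any efficiently computable output, and it comes with a matching algorithm. Section 4.2 uses the complementary-feature model of [27], the balancing weights of [28], and the idea that contrasts between environments reveal unstable features [25, 26].

**Techniques.** Randomized assignment to score bins appears in [14], and convexification by randomization is standard in fair learning [15]. Lemma B.1 combines pointwise multiplicative weights [16, 17], regularity boosting [18], and relabeling [19]. Algorithm 1 is of Blahut–Arimoto type [20]. Its analysis uses relative smoothness [21] and the central condition for exp-concave losses [22]. To our knowledge, the quadratic reduction in Lemma B.2 and the smoothness of the gap in Lemma B.3 are new.

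## B Theory

### B.1 Multicalibration as a Convex Program

**Proof of Proposition 2.2.** Part 1 follows the certification argument of [1, 4]. Put $d_v=\mathbb E[a_v(Y-v)\mid V=v]\in[-1,1]$ and $h_v=v+d_va_v\in\mathcal H^\flat$. On level $v$, the error drops by $2d_v^2-d_v^2\,\mathbb E[a_v^2\mid V=v]\ge d_v^2$.

For part 2, write
$$L(V,\mathbf h)=2\mathbb E[(h_V-V)(Y-V)]-\mathbb E(h_V-V)^2 .$$
The first term vanishes after conditioning on $V$, so $\Gamma(V)\le0$. Taking each $h_v$ to be a constant close to $v$ gives $\Gamma(V)\ge0$.

For part 3, rounding changes $(Y-V)^2$ by at most $1/m$. Moreover, every assignment for the rounded predictor induces one for $V$.

For part 4, the best $h_v$ maps $e$ to $\mathbb E[Y\mid V=v,E=e]$. ∎

### B.2 Multicalibration and Agnostic Learning under Concept Shift

Let $A$ be a set of $M\ge2$ outputs, and let $\mathcal G$ be a family of *tests* $G(a,z)\in[-1,1]$. For an $A$-valued predictor, put
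$$\operatorname{val}(V)=\sup_{G\in\mathcal G}\mathbb E\,G(V,Z).$$
An *auditor* receives $V$ and samples of $(Z,V)$. It returns a test in $\mathcal G$ that attains this supremum up to a requested accuracy.

**Lemma B.1.** Suppose $\operatorname{val}(f^*)\le0$ for some $f^*:\mathcal X\to A$ such that each indicator $1\{f^*=a\}$ is an average of two members of $\mathcal C$. Given an efficient auditor and an efficient agnostic learner, one can find $V$ with $\operatorname{val}(V)\le\varepsilon$, efficiently and in time polynomial in $M$. If the auditor uses only samples and the atoms of $X$ are below a suitable inverse polynomial, then $V$ can be deterministic.

*Proof.* Each call and each estimate uses fresh samples. There are polynomially many, so by a union bound we may assume that all succeed. Put $\tau=\varepsilon/(16M)$.

*Outer loop.* In round $t$, use the predictor
$$\pi^t_a(x)\propto\exp\Big(-\frac\varepsilon2\sum_{s<t}\hat g^s_a(x)\Big).$$
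Obtain a test $G^t$ from the auditor with accuracy $\varepsilon/8$, and estimate its mean within $\varepsilon/8$. If the estimate is at most $3\varepsilon/4$, stop. In that case $\operatorname{val}(\pi^t)\le\varepsilon$.

Otherwise the mean of $G^t$ is at least $5\varepsilon/8$. For each $a$, the inner loop below finds $\hat g^t_a:\mathcal X\to[-1,1]$ with
$$\big|\mathbb E[u(X)(G^t(a,Z)-\hat g^t_a(X))]\big|\le\tau\qquad\text{for all }u\in\mathcal C\cup\{\pi^t_a\}.\tag{1}$$
By linearity, (1) also holds for $u=1\{f^*=a\}$. Since $\mathbb E\,G^t(f^*(X),Z)\le0$, we obtain
$$\mathbb E\sum_a\big(\pi^t_a-1\{f^*=a\}\big)\hat g^t_a\ \ge\ \frac{5\varepsilon}8-2M\tau=\frac\varepsilon2 .\tag{2}$$

For losses in $[-1,1]$, multiplicative weights with step $\eta$ has regret at most $\ln M/\eta+\eta T/2$ over $T$ rounds. Apply this at each $x$ with $\eta=\varepsilon/2$, and compare with (2). This gives $T\varepsilon/2\le2\ln M/\varepsilon+T\varepsilon/4$. So there are at most $8\ln M/\varepsilon^2$ updates.

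*Inner loop.* Start with $\hat g=0$, and write $D=G^t(a,Z)-\hat g(X)\in[-2,2]$. Label each sample with a random sign $U$ of conditional mean $D/2$. This leaves the marginal of $X$ unchanged. The agnostic learner, run with accuracy $\tau/16$, returns $b$ with
$$\mathbb E[bD]\ge\sup_{c\in\mathcal C}|\mathbb E[cD]|-\tau/8 .$$
Estimate $\mathbb E[uD]$ within $\tau/8$ for $u\in\{b,\pi^t_a,-\pi^t_a\}$. If every estimate is at most $3\tau/4$, then (1) holds.

Otherwise we have found $u$ with $\mathbb E[uD]\ge\tau/2$. Replace $\hat g$ by $\hat g+\tau u/2$, clipped to $[-1,1]$. This lowers $\mathbb E D^2$ by at least $\tau^2/4$. Initially $\mathbb E D^2\le1$, so there are at most $4/\tau^2$ updates. Earlier subcircuits are shared, so the final circuit has polynomial size.

*Removing randomness.* Suppose the auditor uses only samples. Running it and then evaluating its test gives an estimator of $\operatorname{val}$. This estimator uses a polynomial number $n$ of samples and, for every predictor, errs by more than $\varepsilon/4$ with probability at most $\beta$.

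Write the output above as $V(x,\text{seed})$. Draw an $n$-wise independent hash $\xi$ from inputs to uniform seeds, and set $f_\xi(x)=V(x,\xi(x))$. When $X_1,\dots,X_n$ are distinct, their hashed seeds are independent. So the estimator then sees the same sample law for $f_\xi$ as for $V$. If $p$ bounds the atoms of $X$, its estimate for $f_\xi$ exceeds $5\varepsilon/4$ with probability at most $\beta+n^2p$. Hence
$$\Pr_\xi[\operatorname{val}(f_\xi)>3\varepsilon/2]\le2\beta+n^2p .$$
Rescaling $\varepsilon$ and $\beta$ finishes the proof. ∎

If a regression routine achieves $\mathbb E|\hat g^t_a-\mathbb E[G^t(a,Z)\mid X]|\le\tau$, then (1) holds for every $|u|\le1$. The comparator may then be any predictor, which proves Remark 3.2(2).

For the converse, we construct data on which invariance forces a quadratic equation.

**Lemma B.2.** Let $U\in\{\pm1\}$ and $c\in\mathcal C$. Let $a,b$ be the values of $\mathbb E[U\mid c(X)]$, with $a=b$ if there is only one. Put $\theta=1/5$. Generate $W,Y'\in[-1,1]$ from $U$ with fresh randomness so that
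$$\mathbb E[W\mid U]=\mathbb E[Y'\mid U]=\theta U,\qquad\mathbb E[WY'\mid U]=\theta^2\big((a+b)U-ab\big).\tag{3}$$
Set $Y=(1+Y')/2$ and $\mathcal H=\operatorname{span}\{1,W\}$. Then $\operatorname{Cov}(W,Y\mid c(X))=0$. Moreover, for $\alpha\le1$, every $\alpha$-multicalibrated predictor $V$ satisfies
$$\mathbb E[U\operatorname{sign}(V-\tfrac12)]\ge\mathbb E[Uc(X)]-36\alpha^{1/4}.$$

*Proof.* Let $V$ be any function of $X$ and an independent seed. Put $t=\mathbb E[U\mid V]$ and $q(t)=(t-a)(t-b)$. By (3),
$$\operatorname{Cov}(W,Y\mid V)=\frac{\theta^2}2\big((a+b)t-ab-t^2\big)=-\frac{q(t)}{50}.\tag{4}$$
Conditioning on $c(X)$ gives $t\in\{a,b\}$, which proves the first claim.

Now let $V$ be $\alpha$-multicalibrated. The covariance in (4) equals
$$\mathbb E[W(Y-V)\mid V]-\theta t\,\mathbb E[Y-V\mid V].$$
Its $L^2$ norm is therefore at most $1.2\sqrt\alpha$. It follows that $\|q(t)\|_2\le60\sqrt\alpha$ and $\mathbb E\sqrt{|q(t)|}\le8\alpha^{1/4}$.

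Let $\Lambda$ be an affine function with slope in $[-1,1]$ that agrees with $|\cdot|$ at $a$ and $b$. The function $|\cdot|-\Lambda$ is 2-Lipschitz and vanishes at both points. Hence
$$|t|\ge\Lambda(t)-2\min(|t-a|,|t-b|)\ge\Lambda(t)-2\sqrt{|q(t)|}.$$
Because $\Lambda$ is affine,
$$\mathbb E\Lambda(t)=\Lambda(\mathbb EU)=\mathbb E\big|\mathbb E[U\mid c(X)]\big|\ge\mathbb E[Uc(X)].$$
Thus $\mathbb E|t|\ge\mathbb E[Uc(X)]-16\alpha^{1/4}$.

Finally, put $\hat t=(2V-1)/\theta$. Then $t-\hat t=10\,\mathbb E[Y-V\mid V]$, so $\mathbb E|t-\hat t|\le10\sqrt\alpha$. The inequality $t\operatorname{sign}(\hat t)\ge|t|-2|t-\hat t|$ completes the proof. ∎

**Proof of Theorem 3.1.**

*1 implies 2.* Take $A=\mathcal V$ with $m=\lceil2/\varepsilon\rceil$. Use the tests
$$\tfrac16\big[(Y-v)^2-r-\tfrac1m\big]\qquad\text{and}\qquad\tfrac16\big[(Y-v)^2-(Y-h_v(Z))^2-\gamma-\tfrac1m\big],$$
with $h_v\in\mathcal H^\flat$. They take values in $[-1,1]$.

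By Proposition 2.2(3), the rounding $f^*$ of $f$ has $\operatorname{val}(f^*)\le0$. With ties rounded up, each $1\{f^*=v\}$ is a difference of two superlevel indicators of $f$. It is therefore an average of two members of $\mathcal C$.

To audit, run the regression oracle with accuracy $\tau$ on each level set that receives enough samples, and use $h_v=v$ elsewhere. Polynomially many samples suffice to cover every level of mass at least $\tau/(m+1)$. The resulting assignment is within $2\tau$ of the gap. Return its test or the risk test, whichever has the larger estimated mean. This auditor uses only samples. Lemma B.1 with accuracy $\varepsilon/12$ now gives statement 2 and the claim about determinism.

*2 implies 3 and 4.* In both cases, $\mathcal H$ consists of all functions of one observed bit, so averaging is a regression oracle. In statement 3, $\mathbb E[Y\mid c(X)]$ is multicalibrated and lies in $\mathcal F_{\mathcal C}$. Apply statement 2 with $r=1$, $\gamma=0$ and $\varepsilon=\alpha$, and use Proposition 2.2.

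*Each of 3 and 4 implies 1.* Take an agnostic instance $(X,U)$ with target accuracy $\tau$. Fix $c\in\mathcal C$ within $\tau/4$ of optimal, and suppose first that its values $a,b$ are known. Write $\mu_1=\theta U$ and $\mu_2=\theta^2((a+b)U-ab)$. Then $|\mu_1|\le0.2$ and $|\mu_2|\le0.12$.

For statement 3, draw signs $(w,s)$ with probabilities
$$\tfrac14\big(1+\mu_1w+\mu_1s+\mu_2ws\big),$$
and set $E=W=w$ and $Y'=s$.

For statement 4, draw them with probabilities
$$\tfrac14\Big(1+\mu_1w+\tfrac{3\mu_1-\mu_2}2\,s+\tfrac{3\mu_2-\mu_1}2\,ws\Big),$$
and set $W=w$ and $Y'=s(3+w)/4$. Here $Y\in\{0,\frac14,\frac34,1\}$, and $W$ is an affine function of $(Y-\frac12)^2$.

In both cases, the nonconstant coefficients have absolute values summing to at most $0.84$. So these are probability distributions, and direct expansion gives (3). By Lemma B.2, $\mathbb E[Y\mid c(X)]$ is multicalibrated. In the first case $E$ and $Y$ are binary, so zero conditional covariance also gives $Y\perp E\mid c(X)$. The promises hold, and the marginal of $X$ is unchanged.

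Run the assumed algorithm with $\alpha=(\tau/144)^4$ and failure probability $1/3$. By Lemma B.2, $\operatorname{sign}(V-\frac12)$ is then within $\tau/2$ of optimal.

It remains to remove knowledge of $a,b$. Let $n$ bound the algorithm's sample size. Changing $a$ and $b$ by at most $\Delta$ changes $\mu_2$ by at most $4\theta^2\Delta$. It thus changes the law of one sample by at most $\Delta$ in total variation. Try all pairs in a grid on $[-1,1]^2$ of mesh $1/(10n)$, stopping each run at its time bound. For the nearest pair, the whole sample is within $1/10$ of the ideal one in total variation. So that run succeeds with probability above $1/2$.

If the resulting classifier is randomized, its correlation with $U$ is an average over seeds of numbers in $[-1,1]$. A random fixed seed therefore loses at most $\tau/4$ with probability at least $\tau/12$. Repeat the runs and the choices of seed. Estimate every candidate's correlation within $\tau/8$ on fresh data, and return the best. This is an efficient agnostic learner. ∎

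**Proof of Corollary 3.3.** Let $Z=(X,Y,D)$, where $D$ is an independent batch of $N$ samples from the same environment as $(X,Y)$. Use the tests
$$G(a,Z)=\tfrac12\big[\ell(a,Y)-\ell(g_D(a),Y)+s_D\,(\ell(a,Y)-r)\big],$$
where $g_D:A\to A$ and $s_D\in\{0,1\}$ may depend on $D$. Put
$$J(V)=\mathbb E_{e\sim\Pi}\big[R_e(V)-\min_gR_e(g\circ V)+(R_e(V)-r)_+\big].$$
Conditioning on $e$ and $D$ shows that $\operatorname{val}(V)\le J(V)/2$. In particular, $\operatorname{val}(f^*)\le0$.

Given $\pi$, the auditor returns the following test. It uses $D$ to estimate the $M^2$ numbers $\mathbb E_{P_e}[\pi_a(X)\ell(a',Y)]$, and it chooses $g_D,s_D$ to maximize the estimated mean of $G$. Each estimate has mean absolute error at most $N^{-1/2}$ and a coefficient of size at most $3/2$. Hence
$$\mathbb EG\ge J(\pi)/2-3M^2/\sqrt N .$$
Choose $N$ so that the last term is at most $\varepsilon^2/32$. Lemma B.1 with accuracy $\varepsilon^2/4$ then gives $J(V)\le\varepsilon^2$. Markov's inequality finishes the proof. ∎

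### B.3 Grouping Function Classes That Recover the Causal Predictor

**Proof of Theorem 4.1.** For part 1, put $f=\mathbb E[V\mid X]$ and $a=f-\mathbb E[f\mid\Phi,Y]$. Then $a\in\mathcal H_{2,\Phi}$, $|a|\le1$, and $\mathbb E[a(Y-V)]=-\|a\|_2^2$. The assignment $h_v=v-a$ therefore shows that $\|a\|_2^2\le\Gamma(V)\le\varepsilon$.

Let $u=f-\mathbb E[f\mid\Phi]$ and $b=\mathbb E[u\mid\Phi,Y]$. The decomposition $u=a+b$ is orthogonal, and $\|b\|_2\le\rho\|u\|_2$. Hence $\|b\|_2\le\rho\sqrt{\varepsilon/(1-\rho^2)}$.

The residual $Y-f_\Phi$ is a function of $(\Phi,Y)$, is orthogonal to functions of $\Phi$, and has norm at most $1/2$. Thus
$$\mathbb E(V-f_\Phi)^2=R(V)-R(f_\Phi)+2\mathbb E[b\,(Y-f_\Phi)]\le\varepsilon+\|b\|_2 .$$

For part 2, apply Proposition 2.2(1) to $a_v=(w-1)(y-v)/B$. This gives
$$R_Q(V)-R(V)=B\,\mathbb E[a_V(Y-V)]\le B\sqrt\varepsilon .$$
The assumptions on $Q$ give $R_Q(f_\Phi)=R(f_\Phi)$ and $\mathbb E_Q(V-f_\Phi)^2=R_Q(V)-R_Q(f_\Phi)$. The bound follows. ∎

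**Proof of Proposition 4.3.** By Bayes' rule,
$$\operatorname{logit}P_e(Y=1\mid x)=\operatorname{logit}q(1\mid\phi)+\ln\frac{p_e(\psi\mid1)}{p_e(\psi\mid0)} .$$
So $S$ is a function of $\Psi$, and $S\perp\Phi\mid Y$. For $h\in\mathcal H$, it follows that $\mathbb E[h\mid\Phi,Y]$ is constant. Hence $\mathbb E[h(Y-f_\Phi)\mid\Phi]=0$, and $f_\Phi$ is multicalibrated.

For small $\delta>0$, let $D_\delta=\{\min_yp_0(y\mid\Psi)\ge\delta\}$ and
$$w=\frac{1_{D_\delta}}{P_0(D_\delta)}\cdot\frac{p_0(Y)}{p_0(Y\mid\Psi)} .$$
This is a bounded function of $(S,Y)$ with $\mathbb E[w\mid Y]=1$. So $w-1$ and $y(w-1)$ lie in $\mathcal H$.

The reweighted density is $p_0(\phi,y)\,p_0(\psi\mid D_\delta)$, so Theorem 4.1(2) applies. Let $\varepsilon\to0$ and then $\delta\to0$. This gives convergence in probability under $p_0(\phi)p_0(\psi)$, which is equivalent to the source covariate law. Convergence in probability passes to absolutely continuous measures, and the predictors are bounded. ∎

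### B.4 MC-Reassign: A Globally Convergent Algorithm

**Proof of Proposition 5.1.** The law of $(X_1,Y)$ is the same in both environments, so $\mathbb E[Y\mid X_1]$ is multicalibrated.

The pooled predictor $\mathbb E[Y\mid X]$ takes the values $\frac1{18},\frac9{26},\frac{17}{26},\frac{17}{18}$. These remain distinct after rounding with $m\ge4$, so each level set is a single point $x$. Since $\mathbb E[Y\mid X,E]$ depends on $E$, this predictor is not multicalibrated.

The class $\mathcal H$ contains the constants and $P_S(E=1\mid x,y)$. The latter equals $9/17$ if $x_2=y$ and $1/3$ otherwise. On each level set, regression on $\mathcal H$ therefore fits $Y$ exactly. The pseudolabels equal the labels, and refitting returns $\mathbb E[Y\mid X]$. ∎

For the remaining proofs, put $\eta=1/8$ and $D(\pi'\|\pi)=\mathbb E\,\mathrm{KL}(\pi'(X)\|\pi(X))$.

**Lemma B.3 (Relative Smoothness of the Gap).** If $\mathbf h$ maximizes $L(\pi,\cdot)$, then for every $\pi'$,
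$$\Gamma(\pi')\le L(\pi',\mathbf h)+D(\pi'\|\pi)/\eta .$$

*Proof.* Fix another assignment $\mathbf h'$, and put
$$\Delta=(Y-h_V(Z))^2-(Y-h'_V(Z))^2 .$$
For $s\in(0,1]$, the assignment $\mathbf h^s=(1-s)\mathbf h+s\mathbf h'$ also takes values in $\mathcal H^\flat$. The map $u\mapsto e^{-\eta u^2}$ is concave on $[-2,2]$, which contains all residuals. Therefore
$$\eta\big[(Y-h_V)^2-(Y-h^s_V)^2\big]\ge\ln\big(1+s(e^{\eta\Delta}-1)\big).$$
Under $\pi$, the left side has nonpositive mean, because $\mathbf h$ is optimal. Divide by $s$ and let $s\downarrow0$. Since $\Delta$ is bounded, this gives $\mathbb E_\pi e^{\eta\Delta}\le1$.

The KL divergence between the laws of $(Z,V)$ under $\pi'$ and $\pi$ is $D(\pi'\|\pi)$. The Donsker–Varadhan inequality now yields
$$\eta\big[L(\pi',\mathbf h')-L(\pi',\mathbf h)\big]=\eta\,\mathbb E_{\pi'}\Delta\le D(\pi'\|\pi)+\ln\mathbb E_\pi e^{\eta\Delta}\le D(\pi'\|\pi).$$
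Take the supremum over $\mathbf h'$. ∎

**Proof of Theorem 5.2.** We have $R(\pi)=R(f_0)+\mathbb E\sum_v\pi_v(v-f_0)^2$. The risk in step 4 is continuous in $\lambda_t$, and it tends to the least grid risk as $\lambda_t\to\infty$. So $\lambda_t$ is finite, and either $\lambda_t=0$ or $R(\pi^{t+1})=r$. By induction each $\pi^t$ is bounded away from zero, so all divergences below are finite.

Fix $\pi$ with $R(\pi)\le r$. Substitute the update rule, noting that its normalizer cancels:
$$\begin{aligned}
D(\pi\|\pi^t)-D(\pi\|\pi^{t+1})-D(\pi^{t+1}\|\pi^t)
&=\mathbb E\sum_v(\pi_v-\pi^{t+1}_v)\ln\frac{\pi^{t+1}_v}{\pi^t_v}\\
&=\eta\big[L(\pi^{t+1},\mathbf h^t)-L(\pi,\mathbf h^t)\big]+\lambda_t\big[R(\pi^{t+1})-R(\pi)\big].
\end{aligned}$$
The last term is nonnegative. By step 1, $\mathbf h^t$ maximizes $L(\pi^t,\cdot)$, so Lemma B.3 gives
$$\eta\big[\Gamma(\pi^{t+1})-L(\pi,\mathbf h^t)\big]\le D(\pi\|\pi^t)-D(\pi\|\pi^{t+1}).\tag{5}$$

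For $t\ge1$ we may take $\pi=\pi^t$. Then $L(\pi^t,\mathbf h^t)=\Gamma(\pi^t)$ and the right side is nonpositive. This proves part 1.

For part 2, sum (5) over $t<T$. Using part 1 and $D(\pi\|\pi^0)\le\ln(m+1)$,
$$\Gamma(\pi^T)\le\frac1T\sum_{t<T}L(\pi,\mathbf h^t)+\frac{8\ln(m+1)}T .$$
Since $L(\pi,\cdot)$ is concave, the average is at most $L(\pi,\bar{\mathbf h})\le\Gamma(\pi)$. ∎

If $g^t$ is replaced by $\hat g^t$, the right side of (5) grows by at most $2\eta\delta$. Averaging proves Remark 5.4(1).

**Proof of Corollary 5.3.** Take $m=\lceil3/\varepsilon\rceil$ and $T=\lceil16\ln(m+1)/\varepsilon\rceil$. Call a budget $r$ successful if it exceeds the least grid risk and $\Gamma(\pi^T)\le\varepsilon$.

If $r>R^*+1/m$, Proposition 2.2 provides a grid-valued predictor with risk below $r$ and gap at most $1/m$. By Theorem 5.2, every such $r$ is successful.

Bisect $[0,2]$ down to length $\varepsilon/3$, keeping the upper endpoint successful and the lower one unsuccessful. The lower endpoint is at most $R^*+1/m$, so the upper one is at most $R^*+\varepsilon$. Return the predictor of the upper endpoint. This takes $O(\log(1/\varepsilon))$ runs of $T$ rounds each. ∎

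## C Limitations

Our learners may output predictors outside the comparison class, and they may randomize when $X$ has heavy atoms. Theorem 5.2 is a population result. Its rate is slower than the geometric rate of [1] in the Gaussian case. The finite-sample guarantee of Theorem 3.1 uses smaller steps, and we have not optimized its polynomial. Invariance across finitely many environments does not by itself identify a causal predictor, so that conclusion needs conditions such as those in Section 4. We have not evaluated MC-Reassign experimentally.
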